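# The Price of an Unknown Covariance in High-dimensional Regression with Covariates Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for sparse regression with missing covariates usually assumes that entries are missing completely at random. In that model, Wang, Wang, Balakrishnan and Singh showed that not knowing the design covariance costs one factor of the observation probability, so that unlabeled data have some value. We determine this cost when Gaussian covariates are only *missing at random*, through an unknown mechanism that may depend on the response and on the recorded entries.

Suppose that there are $n$ incomplete labeled samples and $N\ge n$ complete unlabeled samples in dimension $p$. For $p$ and $N$ polynomial in $n$, and sparsity levels between $C\log n$ and $n^{o(1)}$, we find the minimax squared error up to a factor $n^{o(1)}$. It is $1/n$ if the covariance is known. It is $\min\{1,\,1/n+p/(nN)\}$ if the precision matrix is unknown but sparse. If the covariance is only known to be well conditioned, it drops abruptly from $n^{-o(1)}$ to $1/n$ as $N$ passes $p$.

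The upper bounds are attained in polynomial time, with no model for the mechanism. The lower bounds hold for every $N\ge0$, even if the covariates are collected in a known order and each is recorded with conditional probability at least $0.99$. The square roots of these rates give the optimal lengths of confidence intervals.

## 1 Introduction

Sparsity makes it possible to estimate a regression vector from a number of samples that is logarithmic in the dimension. This remains true when covariates are deleted independently of the data [12, 19, 25]. In applications, however, the decision to take a measurement often depends on the measurements already taken. The usual working assumption is therefore Rubin's *missing at random* (MAR) condition [20], which underlies likelihood methods and multiple imputation.

For covariates missing completely at random (MCAR) and observed with probability $\rho$, Wang et al. [25] discovered that knowledge of the design covariance matters. The squared error is of order $s\log p/(\rho n)$ when the covariance is known and $s\log p/(\rho^2n)$ when it is not. They pointed out that unlabeled covariates should therefore be useful. For fixed $\rho$, the gain is a constant factor.

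We ask how much the covariance is worth under MAR, and how many unlabeled samples can replace it. We show that knowing it can make the difference between the complete-data rate and no polynomial rate at all. When $p\ge n$, replacing it takes about $p$ unlabeled samples, even if the precision matrix is sparse.

### 1.1 Preliminaries

Let
$$Y=X^\top\beta^*+\varepsilon,\qquad X\sim\mathcal N_p(0,\Sigma),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),$$
with $X$ and $\varepsilon$ independent. We observe $n$ independent copies of $(Y,S,X_S)$, where $S\subseteq[p]$ is the set of recorded covariates. The mechanism is MAR if
$$\mathbb P(S=A\mid X,Y)=\pi_A(X_A,Y)\quad\text{for all }A\subseteq[p],\tag{1}$$
for some functions $\pi_A$, which are unknown. We also observe $N$ independent, complete, unlabeled vectors from $\mathcal N_p(0,\Sigma)$.

Our lower bounds use a simple subclass of (1), of the kind considered by Robins and Gill [17]. A mechanism is *$\rho$-sequential* if the covariates are visited in a fixed known order, and each is recorded with a probability in $[\rho,1]$ that depends only on $Y$ and on the record so far. Constant probabilities give the missingness model of [25].

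### 1.2 Related work

Rosenbaum and Tsybakov [19] and Loh and Wainwright [12] introduced sparse estimators for MCAR covariates. The work closest to ours is that of Risebrow and Berrett [16]. They proved a lower bound conjectured in [25] and obtained the semi-supervised MCAR rate $s\log p\,\{1/(\rho n)+1/(\rho^2n+N)\}$ at constant signal and noise levels. The dimension enters that rate only through its logarithm.

Chandrasekher, El Alaoui and Montanari [7] analyzed the Lasso after imputation by conditional expectations. They allow general patterns when these expectations are known, and estimate them for some Gaussian graphical designs under MCAR. When the pattern depends on $Y$, the imputed covariates can be correlated with the noise, so we use a different estimating equation.

Under MAR, Städler and Bühlmann [21] proposed penalized likelihood methods for sparse precision matrices and sparse regression. Theorem 2 limits what any such method can guarantee. Zou et al. [26] study nonparametric likelihood estimation under nonmonotone MAR.

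Robins and Ritov [18] showed that an unknown ignorable mechanism can defeat uniform estimation in nonparametric models. Celentano and Wainwright [6] studied missing outcomes when the nuisance parameters cannot be estimated consistently. In Theorem 2, by contrast, the model is Gaussian and the design covariance is known to operator-norm accuracy $O(n^{-1/2})$. Logarithmic rates are known for data missing *not* at random [5, 13, 23], but those constructions let an entry influence whether it is recorded.

Our lower bounds draw on several earlier ideas:

- Hiding a product of two undetectable effects is familiar from Cai and Guo [3].
- The calculation for a hidden matching comes from the detection of correlated databases [8].
- Aggregating weak signals along a tree is in the spirit of broadcasting on trees [9]. Here the missingness pattern itself does the aggregation.
- Kong and Valiant [11] found that nearly $p$ samples are needed to estimate explained variance accurately under an unknown covariance. This motivated the chain construction in Theorem 3.

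### 1.3 Outline

Section 2 describes the estimator and gives its rates in Theorem 1. Theorems 2 and 3 are the lower bounds for sparse and for arbitrary precision matrices, and Corollary 1 collects the minimax exponents. Section 3 treats confidence intervals, and Section 4 lists what remains open. The proofs are in Section 5, with technical lemmas in the Appendix.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The sets $\mathbb B_2(M)$ and $\mathbb B_0(s)$ are the Euclidean ball of radius $M$ and the set of $s$-sparse vectors. The class $\Lambda(\gamma_0)$ consists of covariance matrices with eigenvalues in $[1-\gamma_0,1+\gamma_0]$. Total variation distance is $\mathrm{TV}$, and $\bar n=n+N$.

The parameters $\rho,\gamma_0\in(0,1)$ and $M,\sigma>0$ are fixed. Constants $c,C>0$ depend only on them and may change between lines. We assume that $p\ge2$, that $1\le s\le p$, and that $n$ exceeds a constant.

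## 2 Rate-optimal Estimation

### 2.1 The inverse regression estimator

Let $\Omega_S$ be $(\Sigma_{SS})^{-1}$ padded with zeros to a $p\times p$ matrix. Put $\tau^2=\mathbb EY^2$ and
$$\bar X=\Sigma\Omega_SX,\qquad P_S=\Sigma\Omega_S\Sigma,\qquad v_S(b)=\sigma^2+b^\top(\Sigma-P_S)b,\qquad W_S(b)=I+\frac{P_Sbb^\top}{v_S(b)}.$$
The imputed vector $\bar X$ depends only on recorded entries. Given $Y$, the covariates have mean $Y\Sigma\beta^*/\tau^2$. We fit this mean from the samples with a large response, using the estimating function
$$\psi(b)=g(Y)\,W_S(b)\Big(\bar X-\frac{Y}{\tau^2}P_Sb\Big),\qquad g(y)=\operatorname{sign}(y)\,\mathbf 1\{|y|\ge y_0\}.\tag{2}$$

Start from $b^0=0$. For $t=1,\dots,T$, set
$$b^t=\Pi\,\mathcal H_{s'}\big(b^{t-1}+\eta\widehat F_t(b^{t-1})\big),$$
and return $\widehat\beta=b^T$. Here $\mathcal H_{s'}$ keeps the $s'$ entries of largest magnitude, as in iterative hard thresholding [10], and $\Pi$ projects onto $\mathbb B_2(M)$. The quantities $y_0$, $\eta$ and $s'/s$ are suitable constants, and $T=\lceil C\log n\rceil$.

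The vector $\widehat F_t(b)$ is the sample average of an estimated version $\widehat\psi(b)$ of (2). Round $t$ uses fresh batches of $\lfloor n/(4k^2)\rfloor$ labeled and $N'=\lfloor N/(4k^2)\rfloor$ unlabeled samples, where $k=T-t+1$. Let $\widetilde\Sigma$ be the sample second-moment matrix of the unlabeled batch.

Half of each sample is reserved. From the reserved responses we compute their mean square $\widehat\tau^2$, clipped to $[\sigma^2,\sigma^2+2M^2]$. To form $\widehat\psi$, we replace $(\tau^2,\Sigma,P_S,\bar X)$ by $(\widehat\tau^2,\widehat\Sigma,\widehat P_S,\widetilde X)$ as follows. The matrix $\widehat\Omega_S$ is always computed from $\widehat\Sigma$.

- **Known covariance.** Use the true $\Sigma$, $P_S$ and $\bar X$.
- **Sparse precision matrix.** Let $\widehat\Sigma$ be the pilot of Lemma 3, computed from the reserved unlabeled samples. Put
$$\widehat P_S=\widehat\Sigma\widehat\Omega_S\widehat\Sigma,\qquad \widetilde X=\widehat\Sigma\widehat\Omega_SX+(I-\widehat\Sigma\widehat\Omega_S)\widetilde\Sigma\widehat\Omega_SX .$$
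The second term in $\widetilde X$ removes the first-order error of the pilot.
- **Arbitrary covariance.** Let $\widehat\Sigma$ be $\widetilde\Sigma$ with eigenvalues clipped to $[(1-\gamma_0)/2,\,4]$. Put
$$\widehat P_S=\widehat\Sigma-\frac{N'}{N'-|S|}\big(\widehat\Sigma-\widehat\Sigma\widehat\Omega_S\widehat\Sigma\big),\qquad \widetilde X=\widehat\Sigma\widehat\Omega_SX .$$

### 2.2 Assumptions

- **(A1)** *Gaussian noise:* $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and $\sigma$ is known.
- **(A2)** *Gaussian design:* $X\sim\mathcal N_p(0,\Sigma)$ with $\Sigma\in\Lambda(\gamma_0)$.
- **(A3)** *Missing at random:* (1) holds, and $\mathbb P(j\in S\mid X,Y)\ge\rho$ for every $j$.
- **(A4)** *Sparsity:* $\beta^*\in\mathbb B_0(s)\cap\mathbb B_2(M)$.

Every $\rho$-sequential mechanism satisfies (A3). The assumption does not require that complete cases ever occur. Some results also use the following condition.

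- **(A5)** *Sparse precision matrix:* each row of $\Sigma^{-1}$ has at most $b_0$ nonzero entries.

### 2.3 Rates of convergence and minimax lower bounds

**Theorem 1.** *Assume (A1)–(A4). The polynomial-time estimators of Section 2.1 satisfy the following bounds.*

- ***Known covariance:***
$$\mathbb E\|\widehat\beta-\beta^*\|^2\le C\,\frac{s\log p}{n}.$$
- ***Sparse precision matrix:*** *if (A5) holds and $N\ge n$, then*
$$\mathbb E\|\widehat\beta-\beta^*\|^2\le C(s+b_0^4)\,b_0^4\log^2(pN)\Big(\frac1n+\frac{p}{nN}\Big).$$
- ***Arbitrary covariance:*** *if $N\ge\max\{n,\,Cp\log^3(np)\}$, then*
$$\mathbb E\|\widehat\beta-\beta^*\|^2\le C\,\frac{s\log p}{n}.$$

**Remarks.**

1. With a known covariance, an arbitrary MAR mechanism changes the usual complete-data bound by only a constant factor.
2. The second bound is polynomial in $p$, although (A5) allows $\Sigma$ to be estimated in operator norm at a nearly parametric rate. The next theorem shows that this dependence is necessary.

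**Theorem 2 (Sparse precision matrix).** *Let $\epsilon\in(0,1)$, $n\ge n_0(\epsilon)$, $N\ge0$ and $\min(s,b_0)\ge C\log n$. For every $j\in[p]$,*
$$\inf_{\widehat\beta}\ \sup_{\text{(A1)–(A5)}}\mathbb E|\widehat\beta_j-\beta^*_j|^2\ \ge\ \frac{c(\epsilon)}{\log^2n}\min\Big\{1,\ \frac{p^{1-\epsilon}}{n(n+N)\log n}\Big\}.$$
*The bound holds already over $\rho$-sequential mechanisms.*

**Remarks.**

1. Take $N=0$ and $p\ge n^{2.01}$. The risk is then at least $c/\log^2n$, with only $O(\log n)$ nonzero entries in $\beta^*$ and in each row of $\Sigma^{-1}$. Under MCAR the squared error is of order $s\log p/n$.
2. A $\rho$-sequential mechanism can be coupled to reveal everything that independent observation with probability $\rho$ reveals. Showing additional entries, without saying which ones are additional, can thus destroy the rate.
3. All covariance matrices in the proof lie within $O(\bar n^{-1/2})$, in operator norm, of one known matrix.

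Without (A5), the polynomial rate is lost as soon as $p$ is slightly larger than the total sample size.

**Theorem 3 (Arbitrary covariance).** *Let $N\ge0$ and $s\ge C\log n$, and suppose that $\omega=\min\{\bar n,\ p/(\bar n\log^3\bar n)\}\ge C$. For every $j\in[p]$,*
$$\inf_{\widehat\beta}\ \sup_{\text{(A1)–(A4)}}\mathbb E|\widehat\beta_j-\beta^*_j|^2\ \ge\ \frac{c\,\bar n^{-C/\log\omega}}{\log^2n}.$$
*In particular, if $p\ge(n+N)^{1+\epsilon}$ and $n\ge n_0(\epsilon)$, the risk is at least $c(\epsilon)/\log^2n$. The bound holds already over $\rho$-sequential mechanisms.*

**Remarks.**

1. For $N\ge n$ polynomial in $n$, Theorems 1 and 3 locate an all-or-nothing transition at $N\approx p$, up to logarithmic factors.
2. In the proof only $O(\log n)$ covariates are ever missing, and all but one of them are missing completely at random.

**Corollary 1.** *Let $p=\lceil n^{\mathsf a}\rceil$ and $N=\lceil n^{\mathsf b}\rceil$, with fixed $\mathsf a>0$ and $\mathsf b\ge1$. Let $C\log n\le s,b_0\le n^{o(1)}$. Under (A1)–(A4), the minimax value of $\mathbb E\|\widehat\beta-\beta^*\|^2$ is $n^{-\mathsf e+o(1)}$, with the following exponents.*

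| Knowledge of $\Sigma$ | Exponent $\mathsf e$ |
|---|---|
| Known | $1$ |
| Sparse precision matrix | $\min\{1,\ \max(0,\,1+\mathsf b-\mathsf a)\}$ |
| Arbitrary in $\Lambda(\gamma_0)$ | $1$ if $\mathsf b>\mathsf a$, and $0$ if $\mathsf b<\mathsf a$ |

Under MCAR, the exponent is $1$ in all three rows, even with no unlabeled data [16, 25].

## 3 Confidence intervals for regression coefficients

Under MCAR and (A5), the de-biased estimator of [25] gives intervals of length $O(n^{-1/2})$ throughout the regime of Corollary 1. Under MAR, the optimal length follows the estimation rate.

**Theorem 4.** *In each case of Corollary 1, consider intervals for $\beta^*_j$ with coverage at least $0.95$ throughout the model. Their smallest worst-case expected length is $n^{-\mathsf e/2+o(1)}$.*

**Remark.** For $\mathsf a>1$, intervals of length $n^{-1/2+o(1)}$ require $\mathsf b\ge\mathsf a$ whenever $\Sigma$ is unknown. Sparsity of the precision matrix does not lower this requirement.

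## 4 Discussion

Under MAR the mechanism can be ignored if the design law is known. An estimate of that law that is very accurate in operator norm need not suffice. A mechanism can align its pattern with many individually negligible errors and add them up.

Several questions remain open.

- We treat $\rho$ and $M/\sigma$ as constants. The constants in Theorem 1 deteriorate quickly as $\rho\to0$, and we do not know the optimal dependence.
- The bounds under (A5) differ by a factor $p^\epsilon$ and by powers of $s$, $b_0$ and logarithms.
- The upper bounds for unknown $\Sigma$ need $N\ge n$. In particular, we do not determine the rate under (A5) when $N=0$ and $p\ll n^2$.
- The lower bounds use $s\ge C\log n$, which makes the relevant covariates almost never jointly observed. Smaller supports may behave differently.

## 5 Proofs

### 5.1 Additional notation

Let $\|x\|_*=\max_{|J|\le s+s'}\|x_J\|$. Then $\|x\|_*\le\|x\|$ and $\|x\|_*\le C\sqrt s\,\|x\|_\infty$. Let $F(b)=\mathbb E\psi(b)$. We omit the subscript $S$ when it is clear. The standard facts (F1)–(F4) are stated in Appendix A.

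### 5.2 Proof of Theorem 1

The first lemma shows that $F$ points toward $\beta^*$ under every mechanism satisfying (A3).

**Lemma 1.** *For $b\in\mathbb B_2(M)$, the vectors $\bar X$ and $\psi(b)$ have sub-Gaussian norm at most $C$. If $y_0$ is a sufficiently large constant, then*
$$\langle F(b),\beta^*-b\rangle\ge c\|b-\beta^*\|^2,\qquad \|F(b)\|\le C\|b-\beta^*\|.$$

*Proof.* The Gaussian vector $U=X-\Sigma\beta^*\varepsilon/\sigma^2$ is uncorrelated with $Y$, hence independent of it. Let $\bar U=\mathbb E[U\mid S,X_S,Y]$. Then $\mathbb E[\bar U\mid Y]=0$. By Jensen's inequality, $\bar U$ has sub-Gaussian norm at most $C$ conditionally on $Y$.

By (1), conditioning on $(S=A,X_A,Y)$ gives the same law for $X$ as conditioning on $(X_A,Y)$. Since $\operatorname{Cov}(U,Y\mid X_A)=-P_A\beta^*$, we get
$$\bar U=\bar X-P\beta^*\,\frac{Y-\bar X^\top\beta^*}{v(\beta^*)}.$$
Let $X^c=\bar X-YP\beta^*/\tau^2$. The identity $v(\beta^*)+\beta^{*\top}P\beta^*=\tau^2$ gives
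$$\bar U=W(\beta^*)X^c,\qquad X^c=\bar U-P\beta^*\beta^{*\top}\bar U/\tau^2 .$$
Thus $|x^\top X^c|\le|x^\top\bar U|+C\|x\|\,|\beta^{*\top}\bar U|$ for every $x$, so $X^c$ is also sub-Gaussian given $Y$. The sub-Gaussian claims follow, since $P$ is bounded and $v(b)\ge\sigma^2$.

Now decompose
$$\psi(b)=g(Y)\bar U+g(Y)\{W(b)-W(\beta^*)\}X^c+\frac{g(Y)Y}{\tau^2}\,W(b)P\,(\beta^*-b).$$
The first term has mean zero. For the second,
$$\|\{W(b)-W(\beta^*)\}X^c\|\le C|(b-\beta^*)^\top X^c|+C\|b-\beta^*\|\,|\beta^{*\top}X^c| .$$
The conditional mean of this bound given $Y$ is at most $C_1\|b-\beta^*\|$.

For the third term, $W(b)P=P+Pbb^\top P/v(b)\succeq P$. Also $\Omega_S\succeq\frac12\operatorname{diag}(\mathbf 1_S)$, so (A3) gives $\mathbb E[P_S\mid Y]/\tau^2\succeq c_1I$. Neither $C_1$ nor $c_1$ depends on $y_0$. Therefore
$$\langle F(b),\beta^*-b\rangle\ge\mathbb P(|Y|\ge y_0)\,(c_1y_0-C_1)\,\|b-\beta^*\|^2 .$$
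Take $y_0=2C_1/c_1$. The same decomposition bounds $\|F(b)\|$. ∎

The next two lemmas are proved in Appendix B.

**Lemma 2.** *Fix $b\in\mathbb B_2(M)$ and condition on the reserved samples. If $\widehat F$ uses $n'$ labeled and $N'$ unlabeled samples, then*
$$\mathbb E\|\widehat F(b)-F(b)\|_*^2\le Cs\Big\{\frac{\log p}{n'}+(\widehat\tau^2-\tau^2)^2\Big\}+C\mathcal E .$$
*Here $\mathcal E=0$ for known covariance. Also $\mathcal E=0$ for arbitrary covariance, provided $N'\ge\max\{n',Cp\log(np)\}$. In the sparse case, with $\delta=\|\widehat\Sigma-\Sigma\|$,*
$$\mathcal E=\delta^2+p\delta^4+s\Big(\frac{\log p}{N'}+\frac{\log^2p}{N'^2}\Big)\Big(1+\frac p{n'}+p\delta^2\Big).$$

**Lemma 3.** *Assume (A2), (A5) and $\log(pN)\le N$. From $\lfloor N/2\rfloor$ unlabeled samples one can compute, in polynomial time, a matrix $\widehat\Sigma\in\Lambda(\gamma_0)$ with*
$$\mathbb E\|\widehat\Sigma-\Sigma\|^4\le C\{b_0^4\log(pN)/N\}^2.$$

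By Lemma 1, a small constant $\eta$ gives $\|b+\eta F(b)-\beta^*\|\le\varrho_0\|b-\beta^*\|$ for a constant $\varrho_0<1$. For every $x$,
$$\|\mathcal H_{s'}x-\beta^*\|\le\big(1+\sqrt{s/(s'-s)}\big)\|x-\beta^*\|_* .$$
Indeed, at most $s$ entries of $x$ on the support of $\beta^*$ are discarded. Each is no larger in magnitude than any retained entry off that support, and there are at least $s'-s$ of those.

Taking $s'/s$ large, we obtain a constant $\varrho<1$ with
$$\|b^t-\beta^*\|\le\varrho\|b^{t-1}-\beta^*\|+C\|\widehat F_t(b^{t-1})-F(b^{t-1})\|_* .$$

Let $\mathcal R$ denote the bound claimed in Theorem 1. In the sparse case we may assume $\log(pN)\le N$, since otherwise the claim is trivial. In the arbitrary case, the assumption on $N$ ensures the condition of Lemma 2 in every round.

The batches of round $t$ are independent of $b^{t-1}$ and of the reserved samples. We also have $\mathbb E(\widehat\tau^2-\tau^2)^2\le C/n$. Lemmas 2 and 3, together with $N\ge n$, therefore bound the second moment of the last term by $Ck^6\mathcal R$, where $k=T-t+1$. By Minkowski's inequality,
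$$\big(\mathbb E\|b^T-\beta^*\|^2\big)^{1/2}\le\varrho^TM+C\sqrt{\mathcal R}\sum_{k\ge1}k^3\varrho^{k-1}\le C\sqrt{\mathcal R}.\qquad∎$$

### 5.3 A construction common to both lower bounds

Put $q=1-\rho$, $\theta=\gamma_0/10$ and $D=\lceil C_0\log n\rceil$, where $C_0$ is a large constant. The design contains $D$ independent groups of covariates, called *branches*. Branch $k$ has a distinguished covariate $V_k$, its *top*. The target covariate $X_\circ$ and the response are
$$X_\circ=\frac{\theta}{\sqrt D}\sum_{k=1}^DV_k+\xi,\qquad Y=\pm a\xi+\varepsilon ,$$
where $\xi\sim\mathcal N(0,1)$ is independent of the branches. Unused covariates are independent standard normals and are always recorded.

The two signs are the two hypotheses. Under either one, $\beta^*$ is $(D+1)$-sparse, $\beta^*_\circ=\pm a$ and $\|\beta^*\|\le2a$. We will have $a\le C/D$, so (A4) holds. With $\tau^2=a^2+\sigma^2$ and $\alpha=a/\tau^2$, we may write
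$$X_\circ=\frac{\theta}{\sqrt D}\sum_{k=1}^DV_k\pm\alpha Y+\xi',\tag{3}$$
where $Y\sim\mathcal N(0,\tau^2)$, $\xi'\sim\mathcal N(0,\sigma^2/\tau^2)$ and the branches are independent.

We put a prior on the design and the mechanism under each hypothesis. We then show that the two resulting laws of all the data are within total variation distance $0.1$. By Le Cam's argument, every estimator of $\beta^*_\circ$ then has worst-case squared error at least $0.45a^2$.

Mechanisms are described as procedures that visit the covariates in a fixed order, with $X_\circ$ last. A procedure uses only $Y$, the values already recorded, and private randomness. It erases each entry with conditional probability at most $q$, given everything that came before.

Such a procedure is $\rho$-sequential. Indeed, given $(X,Y)$, the probability of any pattern on the first $j$ coordinates depends only on $Y$ and on the entries that this pattern records before $j$. Ratios of these probabilities give the required conditional probabilities.

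The *coin* of a covariate is a fresh Bernoulli$(q)$ variable, drawn when that covariate is visited.

### 5.4 Proof of Theorem 2

Each branch will be a tree whose leaves carry very weak hidden confounders. The mechanism multiplies their strength by a factor of order $\sqrt K$ at each level, where $K$ is the branching number.

**The design.** Choose a constant integer $K=K(\epsilon)$ so large that $e^{-qK/32}\le1/4$ and
$$\phi:=\theta r/\sqrt K\ge K^{(1-\epsilon)/2},\qquad\text{where }r=\lceil qK/8\rceil .$$
Let $L\ge0$ be the largest integer with $4DK^L\le p$. Each branch is a complete $K$-ary tree of depth $L$, so there are $m=DK^L$ leaves in total.

Add a *pool* of $m$ independent standard normal covariates $u_1,\dots,u_m$, which are always recorded. Let $\iota$ be a bijection from the leaves to the pool. Its prior is uniform under both hypotheses. Put
$$\lambda^2=10^{-4}/\bar n,\qquad \mu^2=10^{-4}/n .$$
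With independent standard normals $\xi_j$, define
$$V_j=\lambda u_{\iota(j)}+\sqrt{1-\lambda^2}\,\xi_j\quad\text{at leaves},\qquad V_j=\frac\theta{\sqrt K}\sum_{k\text{ child of }j}V_k+\xi_j\quad\text{at internal nodes}.$$
This uses at most $4m\le p$ covariates.

We have $X=\mathsf BX+\text{noise}$, where the noise coordinates are independent with variances in $[1-\lambda^2,1]$. The rows of $\mathsf B$ have disjoint supports and, for large $n$, norm at most $\theta$. Hence $\|\mathsf B\|\le\theta$ and $\Sigma\in\Lambda(\gamma_0)$. In $\Sigma^{-1}$, a variable interacts only with its inputs, its parent and its siblings. Once $D\ge K$, each row therefore has at most $2D+1$ nonzero entries.

**Hiding the pool.** The mechanism first reads the pool. For each leaf it privately draws
$$G_j=\mu u_{\iota(j)}+\sqrt{1-\mu^2}\,g_j,$$
with fresh standard normals $g_j$. It makes no further use of the pool or of $\iota$.

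Let $\mathcal L$ collect the leaf pairs $(G_j,V_j)$ of the labeled samples and the leaf values $V_j$ of the unlabeled samples. Let $\mathbf u$ collect all pool values. The next lemma is proved in Appendix C.

**Lemma 4.** *Under the uniform prior on $\iota$, the law of $(\mathcal L,\mathbf u)$ is within total variation distance $0.02$ of the product of its marginals.*

All other observations are generated from $\mathcal L$ and independent randomness. At a total cost of $0.04$, we may therefore drop the pool from both hypotheses. The leaf pairs $(G_j,V_j)$ are then independent standard bivariate normals with correlation $\lambda\mu$. The unlabeled data have the same law under both hypotheses, so it remains to compare the laws of one labeled sample. We condition on $Y$ from now on.

**Hints.** The mechanism works upward from the leaves. For a node $j$, let $O_j$ be the visible record of its strict descendants, meaning their pattern and their recorded values. Let $\mathcal F_j$ contain everything that the mechanism has read or drawn for the subtree of $j$ before visiting $j$. This includes the variables $G$ and excludes the pool.

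Say that $j$ has a *hint of size $h\in\mathbb R$* if there are $\mathcal F_j$-measurable variables $A_j\in\mathbb R$ and $B_j\in\{-1,0,1\}$, and a function $v_j\ge1/2$ of $O_j$, such that:

- **(H1)** given $\mathcal F_j$, $V_j\sim\mathcal N(A_j+hB_j,\,v_j)$;
- **(H2)** $(O_j,A_j,B_j)$ and $(O_j,A_j,-B_j)$ have the same law;
- **(H3)** $\mathbb P(B_j\ne0)\ge1/2$.

Thus the mechanism knows a sign that shifts $V_j$, and the record below $j$ carries no information about that sign.

We create hints by the following *balancing step*. Suppose that $\zeta$ is a fair sign and that a variable $\mathcal T$ has conditional densities $f_\pm$ given $\zeta=\pm1$. Accept with probability $\min\{1,f_{-\zeta}(\mathcal T)/f_\zeta(\mathcal T)\}$. For either value of $\zeta$, the density of $\mathcal T$ jointly with that value and acceptance is $\frac12\min(f_+,f_-)$. Hence acceptance has probability $1-\mathrm{TV}(f_+,f_-)$. Given acceptance, $\zeta$ is fair and independent of $\mathcal T$.

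**Lemma 5 (Amplification).** *Let $h_*=\min\{1/(5\sqrt K),\ \phi^L\lambda\mu/2\}$. For every $|h|\le h_*$, there is a procedure that gives the top of a branch a hint of size $h$. It erases an entry only if its coin equals one.*

*Proof.* We construct hints of size $h_\ell=h\phi^{\ell-L}$ at height $\ell$. We use the bound $\mathrm{TV}(\mathcal N(x,I),\mathcal N(-x,I))\le\sqrt{2/\pi}\,\|x\|$.

*Leaves.* Put $t=h_0/(\lambda\mu)$, so that $|t|\le1/2$. Draw a fair sign $\zeta$ and apply the balancing step to $\mathcal T=G_j-t\zeta$. Acceptance has probability at least $0.6$. Set $B_j=\zeta$ on acceptance and $B_j=0$ otherwise. Set $A_j=\lambda\mu G_j-h_0B_j$ and $v_j=1-\lambda^2\mu^2$. On acceptance $A_j=\lambda\mu\mathcal T$, so (H1)–(H3) hold.

*Internal nodes.* Suppose that the $K$ children of $j$ have independent hints of size $h_\ell$. Draw a fair sign $\zeta$ and visit the children in order. Call child $k$ *eligible* if $B_k=\zeta$ and its coin $C_k$ equals one. Erase the first $r$ eligible children, or all of them if there are fewer. Record the other children.

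Let $I$ be the erased set. The children are eligible independently, each with probability at least $q/4$. Chernoff's bound gives $\mathbb P(|I|=r)\ge1-e^{-qK/32}\ge3/4$.

Given all that the mechanism now knows, $V_j$ is normal with variance $v_j=1+(\theta^2/K)\sum_{k\in I}v_k$ and mean
$$m_j=\frac\theta{\sqrt K}\Big(\sum_{k\notin I}V_k+\sum_{k\in I}A_k+|I|\,h_\ell\,\zeta\Big).$$
Define
$$\mathcal T_0=(O_k,A_k,\zeta B_k,C_k)_{k\le K},\qquad \mathcal T=\big(\mathcal T_0,(V_k)_{k\notin I}\big).$$
The set $I$ is a function of $\mathcal T_0$, and $O_j$ is a function of $\mathcal T$. By (H2), $\mathcal T_0$ is independent of $\zeta$.

Given $(\mathcal T_0,\zeta)$, the recorded children are independent normals with means $A_k+\zeta h_\ell\,(\zeta B_k)$ and variances $v_k\ge1/2$. The two conditional laws of $\mathcal T$ are therefore within distance $\sqrt{2/\pi}\,|h_\ell|\sqrt{2K}\le1/4$.

Apply the balancing step to $\mathcal T$. Set $B_j=\zeta$ if it accepts and $|I|=r$, and set $B_j=0$ otherwise. Put $A_j=m_j-\phi h_\ell B_j$. Then (H1) holds with size $\phi h_\ell=h_{\ell+1}$, and (H3) follows from a union bound. On $\{B_j\ne0\}$, the pair $(O_j,A_j)$ is a function of $\mathcal T$ alone. This gives (H2). ∎

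**The target covariate.** Take $a=\theta\sigma h_*/D$. If $|Y|>\tau\sqrt D$, record everything. Otherwise $h=\alpha Y\sqrt D/\theta$ satisfies $|h|\le h_*$. Use Lemma 5 to give each of the $D$ tops a hint of size $h$, and then erase exactly those tops whose coin equals one. Up to this point the two hypotheses use the same procedure.

Let $I$ be the set of erased tops. Let $d$ be the number of $k\in I$ with $B_k\ne0$, and let $J$ be the number with $B_k=1$. Put
$$\mathcal T=\big((O_k,A_k,|B_k|,C_k)_{k\le D},\ (V_k)_{k\notin I}\big).$$
This variable determines the visible record so far, and it has the same law under both hypotheses.

By (H2), given $\mathcal T$, the count $J$ has probabilities $f_i=\binom di2^{-d}$. By (3) and (H1),
$$X_\circ\mid\mathcal T,J\ \sim\ \mathcal N\big(m(\mathcal T)+\alpha Y(2J-d\pm1),\ v(\mathcal T)\big),$$
where the functions $m(\cdot)$ and $v(\cdot)$ do not depend on the hypothesis. So the value $J=i$ under $+$ and the value $J=i+1$ under $-$ give the same normal law, which we call $Q_i$.

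Set $f_{-1}=f_{d+1}=0$. Record $X_\circ$ with probability
$$\min\{1,f_{J+1}/f_J\}\ \text{ under }+,\qquad \min\{1,f_{J-1}/f_J\}\ \text{ under }-.$$
Given $\mathcal T$, the sub-probability law of a recorded $X_\circ$ is $\sum_i\min(f_i,f_{i+1})Q_i$ under both hypotheses. The probabilities of erasure then agree as well. The two visible laws are thus identical on $\{|Y|\le\tau\sqrt D\}$.

Finally, raise the recording probability to $\rho$ whenever it is smaller. We have $f_{J+1}/f_J=(d-J)/(J+1)$ and $f_{J-1}/f_J=J/(d-J+1)$. For large $n$, the change therefore occurs only if $d<qD/4$ or $|2J-d|>qd/4$. The variable $d$ is binomial with mean at least $qD/2$. These two events, and the event $|Y|>\tau\sqrt D$, have total probability at most $Ce^{-cD}$.

The total variation distance for the whole data set is at most $0.04+Cne^{-cD}\le0.1$, provided $C_0$ is large. Since $\phi^{2L}\ge K^{L(1-\epsilon)}\ge p^{1-\epsilon}/(4DK)$,
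$$a^2\ge\frac{c(\epsilon)}{\log^2n}\min\Big\{1,\frac{p^{1-\epsilon}}{n\bar n\log n}\Big\}.\qquad∎$$

### 5.5 Proof of Theorem 3

Here each branch contains a confounder of appreciable strength. Only the sign of its effect is hidden.

**The design.** Each branch has latent independent standard normals $H_0,\dots,H_d$, and $d$ blocks of covariates
$$u^{(i)}=\theta(H_{i-1}+H_i)\,w_i+\xi^{(i)}\in\mathbb R^m,\qquad i=1,\dots,d .$$
The $\xi^{(i)}$ are independent standard normal vectors. Under the prior, the directions $w_i$ are independent and uniform on $\{\pm m^{-1/2}\}^m$, independently across branches. The top of the branch is $V=\pm H_d$, with the sign of the hypothesis. The integers $d$ and $m$ are chosen below.

The covariate vector is a standard normal vector plus a linear function, of operator norm at most $3\theta$, of the underlying independent normals. Hence $\Sigma\in\Lambda(\gamma_0)$.

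Write $u=(u^{(1)},\dots,u^{(d)})$. Given $u$ and the directions, $(H_0,\dots,H_d)$ has the tridiagonal precision matrix
$$\mathsf J=I+\theta^2\sum_{i=1}^d(e_{i-1}+e_i)(e_{i-1}+e_i)^\top\preceq2I .$$
Since $H_0$ and $H_d$ are independent,
$$\kappa:=\operatorname{Cov}\big(\mathbb E[H_0\mid u],H_d\big)=-(\mathsf J^{-1})_{0d},\qquad |\kappa|=\frac{\theta^{2d}}{\det\mathsf J}\ge\frac{\theta^{2d}}{2^{d+1}}.\tag{4}$$
The number $\kappa$ does not depend on the directions.

Let $\mathbf H_i\in\mathbb R^{\bar n}$ and $\mathbf u$ collect $\bar n$ samples from one branch. The next lemma is proved in Appendix C.

**Lemma 6.** *There is an absolute constant $C_2$ with the following property. If $\bar n\le m\le\bar n^3$ and $\delta:=C_2\sqrt{\bar n\log m/m}\le1/8$, then under the prior on the directions,*
$$\mathrm{TV}\big((\mathbf H_0,\mathbf u,\mathbf H_d),\ (\mathbf H_0,\mathbf u,-\mathbf H_d)\big)\le4\bar n(2\delta)^d+Cd/m .$$

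**The mechanism.** Record all blocks. For each branch $k$, privately draw $G_k$ from the conditional law of $H_0$ given that branch's blocks and directions. Then $(G_k,u)$ has the law of $(H_0,u)$, and $\operatorname{Cov}(G_k,V_k)=\pm\kappa$.

Erase the tops whose coin equals one, and call their set $I$. If $|I|<qD/2$ or $|Y|>\tau\sqrt D$, record $X_\circ$. This exceptional case has probability at most $Ce^{-cD}$. Otherwise put
$$G=\frac1{\sqrt{|I|}}\sum_{k\in I}G_k,\qquad t=-\frac{\alpha Y\sqrt D}{\theta\kappa\sqrt{|I|}},\qquad \pi^0=\frac{1+\rho}2\,e^{tG-t^2/2}.$$
Record $X_\circ$ with probability $\pi$, defined as $\pi^0$ clipped to $[\rho,1]$.

Take $a=c\sigma|\kappa|/D$ with $c$ small. Then $|t|\sqrt D$ is at most a small constant, so clipping occurs only if $|G|>\sqrt D$. Consequently $\mathbb E|\pi-\pi^0|\le Ce^{-cD}$.

**A surrogate experiment.** Change the labeled samples in two ways. Replace each $G_k$ by the latent variable $H_0$ of branch $k$, and delete the term $\pm\alpha Y$ from (3). We claim that this changes the visible law of a sample by at most $Ce^{-cD}$.

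Fix the directions and condition on a non-exceptional $(Y,I)$. In both experiments, the blocks, the recorded tops and $X_\circ$ form a Gaussian vector, with the same covariance matrix. Weighting by $e^{tG-t^2/2}$ shifts its mean by $t$ times its covariance with $G$:

- The blocks are shifted by the same amount in both experiments.
- The recorded tops are not shifted.
- In the surrogate, $X_\circ$ is not shifted, because $H_0$ is independent of $H_d$.
- In the original experiment, $X_\circ$ is shifted by $\pm t\theta\kappa\sqrt{|I|/D}=\mp\alpha Y$. This cancels the term $\pm\alpha Y$ in (3).

With $\pi^0$ in place of $\pi$, the measures describing samples with $X_\circ$ recorded therefore coincide. The signed measures describing samples with $X_\circ$ erased also coincide. Each is the common law of the other visible variables minus the marginal of the recorded part. Restoring the clipping and the exceptional case proves the claim.

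The surrogate data, including the unlabeled samples, are a randomized function of the values of $(H_0,u,V)$ in all branches and samples. This function depends neither on the hypothesis nor on the directions. By Lemma 6, the two original mixtures are within distance
$$D\{4\bar n(2\delta)^d+Cd/m\}+Cne^{-cD}.\tag{5}$$

**Choice of parameters.** Let
$$m=\lceil c_1\omega\bar n\log\bar n\rceil,\qquad d=\lceil6\log\bar n/\log\omega\rceil .$$
For $\omega$ larger than a constant, $d\le7\log\bar n/\log\omega\le\log\bar n$. A small constant $c_1$ then ensures that the $D(dm+1)+1$ covariates fit into dimension $p$.

Increasing the lower bound on $\omega$ gives $\bar n\le m\le\bar n^3$ and $2\delta\le\omega^{-1/3}\le1/4$. Hence $(2\delta)^d\le\bar n^{-2}$, and (5) is at most $0.1$. By (4),
$$a^2\ge c\,\bar n^{-C/\log\omega}/\log^2n .$$
If $p\ge\bar n^{1+\epsilon}$ with $\epsilon\le1$, then $\log\omega\ge(\epsilon/2)\log\bar n$ for large $n$. This gives the second assertion. ∎

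### 5.6 Proofs of Corollary 1 and Theorem 4

Take $\beta^*=\pm c\,n^{-1/2}e_j$, with a fixed $\Sigma$ and no missing entries. For small $c$, the two data laws are within distance $0.1$. This gives the lower bound $c/n$ in every case.

The remaining lower bounds in Corollary 1 follow from Theorem 2, with $\epsilon$ arbitrarily small, and from Theorem 3. The upper bounds follow from Theorem 1 and from the estimator $\widehat\beta=0$.

If an estimator has risk at most $\mathcal R$, then $\widehat\beta_j\pm\sqrt{20\mathcal R}$ has coverage at least $0.95$ by Markov's inequality. Conversely, each lower bound provides two mixtures with $\beta^*_j=\pm a$ that are within distance $0.1$. Under the first mixture, a valid interval contains both $a$ and $-a$ with probability at least $0.8$. Its expected length is thus at least $1.6a$. ∎

## Appendix A Technical lemmas

We use the usual sub-Gaussian, Bernstein and Gaussian concentration inequalities [24], together with the following facts.

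**(F1)** [15] Let $\Psi$ be a Lipschitz map into a finite-dimensional normed space. For independent standard normal vectors $Z$ and $Z'$,
$$\mathbb E\|\Psi(Z)-\mathbb E\Psi(Z)\|^2\le(\pi/2)^2\,\mathbb E\|\mathrm D\Psi(Z)Z'\|^2 .$$

**(F2)** [22] A centered Gaussian $k\times p$ matrix $\mathbf G$ satisfies
$$\mathbb E\|\mathbf G\|^2\le C\log(k+p)\max\{\|\mathbb E\mathbf G^\top\mathbf G\|,\ \|\mathbb E\mathbf G\mathbf G^\top\|\}.$$

**(F3)** [2] Under a density $e^{-V}$ with $\nabla^2V\succeq I/2$, every $1$-Lipschitz function $f$ has variance at most $2$ and satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/4}$.

**(F4)** [14] Let $\widetilde\Sigma$ be the second-moment matrix of $N'\ge p+2$ samples from $\mathcal N_p(0,\Sigma)$. For a fixed set $A$,
$$\mathbb E\widetilde\Omega_A=\frac{N'\,\Omega_A}{N'-|A|-1},\qquad \mathbb E\widetilde\Sigma\widetilde\Omega_A=\Sigma\Omega_A,\qquad \mathbb E(\widetilde\Sigma-\widetilde\Sigma\widetilde\Omega_A\widetilde\Sigma)=\frac{N'-|A|}{N'}(\Sigma-P_A).$$

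## Appendix B Proofs of concentration bounds

### B.1 Proof of Lemma 2

By Lemma 1, the batch average of $\psi(b)-F(b)$ has mean squared $\ell_\infty$ norm at most $C\log p/n'$. Replacing $\tau^2$ by $\widehat\tau^2$ changes a summand by at most $C|Y||\widehat\tau^2-\tau^2|$ in norm. This settles the known case. In the other two cases it lets us take $\widehat\tau=\tau$ and bound only the batch average of $\widehat\psi-\psi$.

Let $\mathbf X$, $\Xi$ and $\widehat\Xi$ be the $n'\times p$ matrices with rows $X_i$, $\Omega_iX_i$ and $\widehat\xi_i=\widehat\Omega_iX_i$. Here the index $i$ refers to sample $i$ and its pattern. The rows $\Omega_iX_i=\Sigma^{-1}\bar X_i$ are independent and sub-Gaussian by Lemma 1. The standard net argument gives
$$\mathbb E\|\Xi\|^2\le C(n'+p).$$
For any vectors $w_{ij}$ of norm at most $C$, the matrices $\Upsilon_j=\frac1{n'}\sum_iw_{ij}\widehat\xi_i^{\,\top}$ satisfy
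$$\max_j\|\Upsilon_j\|_F^2\le C\|\widehat\Xi\|^2/n'.\tag{6}$$
Write $Q=I-\widehat\Sigma\widehat\Omega$, which has bounded operator norm.

**Sparse precision matrix.** We have $\widehat\Omega\Sigma\Omega=\widehat\Omega$. Also, $Q\widehat\Sigma$ annihilates vectors supported on $S$. These two facts give
$$\widetilde X-\bar X=Q(\Sigma-\widehat\Sigma)(\widehat\Omega-\Omega)X+Q(\widetilde\Sigma-\Sigma)\widehat\Omega X .$$
Uniformly in $S$, both $\|\widehat\Omega-\Omega\|$ and $\|\widehat P-P\|$ are at most $C\delta$. Moreover $\widehat W-W=xb^\top$ for a vector $x$ with $\|x\|\le C\delta$. Hence
$$\big\|\widehat\psi-\psi-g(Y)\widehat WQ(\widetilde\Sigma-\Sigma)\widehat\Omega X\big\|\le C\delta\big(|b^\top\bar X|+|Y|\big)+C\delta^2\|X\| .$$
The right side has second moment at most $C(\delta^2+p\delta^4)$.

Coordinate $j$ of the batch average of the remaining term is $\langle\widetilde\Sigma-\Sigma,\Upsilon_j\rangle$, with $w_{ij}=g(Y_i)Q_i^\top\widehat W_i^\top e_j$. Given the labeled batch, this is an average of $N'$ independent centered Gaussian quadratic forms. Each has sub-exponential norm at most $C\|\Upsilon_j\|_F$. By Bernstein's inequality and (6), the maximum over $j$ has second moment at most
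$$C\Big(\frac{\log p}{N'}+\frac{\log^2p}{N'^2}\Big)\frac{\mathbb E\|\widehat\Xi\|^2}{n'} .$$
Finally, $\|\widehat\Xi\|\le\|\Xi\|+C\delta\|\mathbf X\|_F$. Thus $\mathbb E\|\widehat\Xi\|^2/n'\le C(1+p/n'+p\delta^2)$, as required.

**Arbitrary covariance.** Let $Z$ be the standardized unlabeled batch, and let $\mathbb E_Z$ denote expectation over it.

The map $Z\mapsto\widehat\Sigma$ is $C/\sqrt{N'}$-Lipschitz in Frobenius norm. Indeed, $A\mapsto(A^\top A)^{1/2}$ is $\sqrt2$-Lipschitz in that norm [1]. Squaring followed by clipping is a Lipschitz function of the eigenvalues, and is therefore Frobenius-Lipschitz on symmetric matrices.

Given $Z$, the derivative of $\widehat\Sigma$ in an independent standard normal direction is thus a Gaussian matrix with covariance at most $(C/N')I$. When we bound a convex function of this derivative, Jensen's inequality lets us replace it by $\sqrt{C/N'}\,\Gamma$, where $\Gamma$ has independent standard normal entries.

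Clipping changes $\widetilde\Sigma$ with probability at most $2e^{-cN'}$. The fourth moments of $\|\widetilde\Sigma\|$ and $\|\widetilde\Sigma^{-1}\|$ are at most $Cp^4$, as one sees by bounding each norm by a trace. So (F4) and $\mathbb E\widetilde\Sigma=\Sigma$ remain true for $\widehat\Sigma$, up to errors of operator norm $Ce^{-cN'}$.

*Step 1: the norm of $\widehat\Xi$.* By (F4),
$$\|\mathbb E_Z\widehat\Xi\|\le2\|\Xi\|+Ce^{-cN'}\|\mathbf X\|_F.$$
The derivative of $\widehat\xi_i$ with respect to $\widehat\Sigma$, in direction $\Gamma$, is $-\widehat\Omega_i\Gamma\widehat\xi_i$. Let $\mathbf G$ be the matrix with these rows. Then
$$\mathbb E_\Gamma\mathbf G^\top\mathbf G=\sum_i\|\widehat\xi_i\|^2\,\widehat\Omega_i^2,\qquad(\mathbb E_\Gamma\mathbf G\mathbf G^\top)_{ik}=\operatorname{tr}(\widehat\Omega_i\widehat\Omega_k)\,\langle\widehat\xi_i,\widehat\xi_k\rangle .$$
The first matrix has norm at most $C\|\mathbf X\|_F^2$. The second is the entrywise product of $\widehat\Xi\widehat\Xi^\top$ with a positive semidefinite matrix whose diagonal is at most $Cp$. By Schur's inequality, its norm is at most $Cp\|\widehat\Xi\|^2$. Facts (F1) and (F2) now give
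$$\mathbb E\|\widehat\Xi\|^2\le C(n'+p)+\frac{Cp\log(n'+p)}{N'}\big(n'+\mathbb E\|\widehat\Xi\|^2\big).$$
The left side is finite because of the clipping. The assumption on $N'$ lets us absorb the last term, so $\mathbb E\|\widehat\Xi\|^2\le C(n'+p)$.

*Step 2: the imputation error.* Write
$$\widehat\psi-\psi=g(Y)W(\widetilde X-\bar X)+g(Y)(\widehat W-W)\widetilde X+\frac{g(Y)Y}{\tau^2}(WP-\widehat W\widehat P)b.\tag{7}$$
By (F4), the $\mathbb E_Z$-mean of the first term has norm at most $Ce^{-cN'}\|X\|$.

The derivative of $\widehat\Sigma\widehat\Omega$ in direction $\Gamma$ is $Q\Gamma\widehat\Omega$. So coordinate $j$ of the batch average of the first term has derivative $\langle\Gamma,\Upsilon_j\rangle$, now with $w_{ij}=g(Y_i)Q_i^\top W_i^\top e_j$. Apply (F1) in $\ell_\infty$, followed by (6) and Step 1. The mean squared $\ell_\infty$ norm of this average is at most
$$Cpe^{-cN'}+\frac{C\log p}{N'}\Big(1+\frac p{n'}\Big)\le\frac{C\log p}{n'} .$$

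*Step 3: the other terms.* Put
$$\Delta=\|(\widehat P-P)b\|_\infty+|b^\top(\widehat P-P)b|+|\widehat v(b)-v(b)| .$$
The last two terms of (7) have $\ell_\infty$ norm at most $C\Delta(|b^\top\widetilde X|+|Y|)$.

For fixed $S$, each scalar difference in $\Delta$ is a $C/\sqrt{N'}$-Lipschitz function of $Z$ with mean $O(e^{-cN'})$. Hence $\mathbb E\Delta^4\le C(\log p/N')^2$.

Similarly, $b^\top(\widetilde X-\bar X)$ is $C\|X\|/\sqrt{N'}$-Lipschitz in $Z$, with mean $O(e^{-cN'}\|X\|)$. Hence $\mathbb E(b^\top\widetilde X)^4\le C$. By the Cauchy–Schwarz inequality, these two terms contribute at most $C\log p/N'\le C\log p/n'$ to the mean squared $\ell_\infty$ norm. ∎

### B.2 Proof of Lemma 3

We use a thresholded version of CLIME [4]. The columns $\Theta_j$ of $\Sigma^{-1}$ have $\ell_1$ norm at most $b_1=\sqrt{b_0}/(1-\gamma_0)$. Let $\Sigma'$ be the second-moment matrix of the reserved samples, and put $\nu=Cb_1\sqrt{\log(pN)/N}$. Let $\widehat\Theta_j$ minimize $\|x\|_1$ subject to $\|\Sigma'x-e_j\|_\infty\le\nu$. If any of these programs is infeasible, return $I$.

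With probability at least $1-N^{-2}$, all entries of $\Sigma'-\Sigma$ are at most $\nu/b_1$ in magnitude. On this event $\Theta_j$ is feasible, so $\|\widehat\Theta_j\|_1\le b_1$. It follows that $\|\Sigma\widehat\Theta_j-e_j\|_\infty\le2\nu$, and hence $\|\widehat\Theta_j-\Theta_j\|_\infty\le2b_1\nu$.

Set all entries of magnitude at most $2b_1\nu$ to zero. The error is now supported on the support of $\Sigma^{-1}$, with entries at most $4b_1\nu$. Its operator norm is therefore at most $4b_0b_1\nu\le Cb_0^2\sqrt{\log(pN)/N}$.

Finally, symmetrize, clip the eigenvalues to $[(1+\gamma_0)^{-1},(1-\gamma_0)^{-1}]$, and invert. These operations increase the error by at most a constant factor. Off the event above, the error is at most $2$. ∎

## Appendix C Proofs of the other technical lemmas

### C.1 Proof of Lemma 4

Let $L_\iota$ be the likelihood ratio of $(\mathcal L,\mathbf u)$, for a fixed $\iota$, with respect to the product of the marginals. In a labeled sample, the multiple correlation $\varrho$ of $u_{\iota(j)}$ with $(G_j,V_j)$ satisfies
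$$\lambda^2\le\varrho^2=\frac{\lambda^2+\mu^2-2\lambda^2\mu^2}{1-\lambda^2\mu^2}\le\lambda^2+\mu^2 .$$
The corresponding factor of $L_\iota$ is the Mehler kernel $\sum_{i\ge0}\varrho^i\,\mathrm h_i(u_{\iota(j)})\,\mathrm h_i(t_j)$. Here the $\mathrm h_i$ are the orthonormal Hermite polynomials, and $t_j$ is the standardized linear predictor of $u_{\iota(j)}$ from $(G_j,V_j)$. An unlabeled sample contributes the same kernel with $\lambda$ and $V_j$ in place of $\varrho$ and $t_j$.

Under the product law, $\mathbb E L_\iota L_{\iota'}$ factorizes over the cycles of $\iota^{-1}\iota'$. By orthonormality, a cycle of length $\ell$ contributes
$$x_\ell=(1-\varrho^{2\ell})^{-n}(1-\lambda^{2\ell})^{-N}.$$
Since $n\varrho^2+N\lambda^2\le z:=2\cdot10^{-4}$, we have $0\le x_\ell-1\le4z^\ell$.

The cycle counts $c_\ell$ of a uniform permutation satisfy $\mathbb E\prod_\ell\binom{c_\ell}{k_\ell}\le\prod_\ell(\ell^{k_\ell}k_\ell!)^{-1}$. Expanding $\prod_\ell\{1+(x_\ell-1)\}^{c_\ell}$ shows that the chi-square divergence of the mixture obeys
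$$1+\chi^2\le\exp\Big(\sum_{\ell\ge1}\frac{x_\ell-1}{\ell}\Big)\le1.001 .$$
Hence $\mathrm{TV}\le\frac12\sqrt{\chi^2}<0.02$. ∎

### C.2 Proof of Lemma 6

We show that, given $\mathbf u$, the latent vectors form a weakly coupled chain whose two ends are almost independent.

Let $\mathbf u^{(i)}$ be the $\bar n\times m$ data matrix of block $i$, with columns $\mathbf u^{(i)}_j$. After averaging over the directions, the conditional law $\mathbb Q$ of $(\mathbf H_0,\dots,\mathbf H_d)$ given $\mathbf u$ has density proportional to
$$\exp\Big\{-\frac12\sum_{i=0}^d\|x_i\|^2+\sum_{i=1}^d\ell_i(x_{i-1}+x_i)\Big\},$$
where
$$\ell_i(x)=-\frac{\theta^2\|x\|^2}2+\sum_{j=1}^m\log\cosh\frac{\theta\langle\mathbf u_j^{(i)},x\rangle}{\sqrt m}.$$

Each $\mathbf u^{(i)}$ is a standard Gaussian matrix plus a matrix of norm $\theta\|\mathbf H_{i-1}+\mathbf H_i\|$. So, outside an event of probability $Cdme^{-c\bar n}\le Cd/m$, we have for all $i$ and $j$
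$$\|\mathbf u^{(i)}\mathbf u^{(i)\top}/m-I\|\le C\sqrt{\bar n/m},\qquad\|\mathbf u_j^{(i)}\|^2\le C\bar n .$$
Fix such a $\mathbf u$.

**A log-concave approximation.** Put $z_0^2=C_1\bar n\log m/m$. Let $f$ be the even function with $f(0)=0$ and $f''(z)=\operatorname{sech}^2(\min\{|z|,z_0\})$. Then $1-z_0^2\le f''\le1$. Also $f\ge\log\cosh$, with equality on $[-z_0,z_0]$.

Define $\widetilde\ell_i$ and the probability measure $\widetilde{\mathbb Q}$ by using $f$ in place of $\log\cosh$. If $C_2$ is large relative to $C_1$, then $\|\nabla^2\widetilde\ell_i\|\le\delta$ everywhere. The negative log density of $\widetilde{\mathbb Q}$ therefore has Hessian at least $(1-4\delta)I\succeq I/2$. This density is even, so its mean is zero.

By (F3), for a large absolute constant $C_1$, all $dm$ arguments of $f$ lie in $[-z_0,z_0]$ with $\widetilde{\mathbb Q}$-probability at least $1-2d/m$. On that event $\mathrm d\widetilde{\mathbb Q}/\mathrm d\mathbb Q$ takes its minimum value, which is at most one. Thus $\mathrm{TV}(\mathbb Q,\widetilde{\mathbb Q})\le2d/m$.

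**Integrating out the chain.** Define $\Phi_1(x,y)=\widetilde\ell_1(x+y)$ and
$$\Phi_{i+1}(x,z)=\log\int\exp\big\{\Phi_i(x,y)-\|y\|^2/2+\widetilde\ell_{i+1}(y+z)\big\}\,\mathrm dy .$$
We claim that
$$\|\nabla_y^2\Phi_i(x,y)\|\le2\delta,\qquad\|\nabla_x\nabla_y\Phi_i(x,y)\|\le(2\delta)^i.\tag{8}$$
This is clear for $i=1$. If it holds for $i$, then the normalized integrand satisfies (F3), because $1-3\delta\ge1/2$. With moments taken under that law,
$$\nabla_z^2\Phi_{i+1}=\mathbb E\nabla^2\widetilde\ell_{i+1}+\operatorname{Cov}(\nabla\widetilde\ell_{i+1}),\qquad\nabla_x\nabla_z\Phi_{i+1}=\operatorname{Cov}(\nabla_x\Phi_i,\nabla\widetilde\ell_{i+1}).$$
By (F3) and the Cauchy–Schwarz inequality, these have norms at most $\delta+2\delta^2\le2\delta$ and $2\delta(2\delta)^i$. This proves (8).

Under $\widetilde{\mathbb Q}$, the two ends $(x,y)$ have density proportional to $\exp\{\Phi_d(x,y)-\|x\|^2/2-\|y\|^2/2\}$. Evenness gives $\Phi_d(0,y)=\Phi_d(0,-y)$. Therefore (8) implies
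$$|\Phi_d(x,y)-\Phi_d(x,-y)|\le2(2\delta)^d\|x\|\|y\| .$$
The laws of $(x,y)$ and $(x,-y)$ have the same normalizing constant, so their total variation distance is
$$\mathbb E\big(1-e^{\Phi_d(x,-y)-\Phi_d(x,y)}\big)_+\le2(2\delta)^d\,\mathbb E\|x\|\|y\|\le4\bar n(2\delta)^d,$$
where the last step uses (F3). Adding the errors from replacing $\mathbb Q$ by $\widetilde{\mathbb Q}$, and from the exceptional values of $\mathbf u$, proves the lemma. ∎
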